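# Caching in Relay Networks: Polynomial Gains from the Choice of the Network Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files reaches $K\le N$ users, each caching a fraction $\mu$ of the library, through a layer of relays. Every user is connected to $r\ge2$ relays and every relay to $D$ users. This paper asks how much the max link-load depends on the topology once $r$ and $D$ are given. For one-shot schemes, which include separate relay decoding, it depends little: for fixed $r$, small $\mu$ and $D\to\infty$, their best load is of order $1/\mu$ on every topology. In contrast, a new scheme achieves load $\mu^{-1/r}-1$ for every $D$ on the *grid network*, whose $D^r$ users are points and whose relays are axis-parallel lines. For $r\ge3$ this is polynomially below the cut-set bound of large combination networks. The optimal load of the grid is determined within a universal constant. Up to a universal constant, the grid is the best network formed by cosets in an abelian group, and it is the best of all networks when $r\ge\log_2(1/\mu)$. The exponent $1/r$ is also achieved with decentralized placement. Finally, for every product network of fixed dimension and $\mu\le1/4$, the optimal load is determined within a factor polylogarithmic in $1/\mu$.

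## I. Introduction

Coded caching trades user memory for peak traffic. Caches are filled in a *placement phase*, before the demands are known, and the demands are served in a *delivery phase*. Maddah-Ali and Niesen gave a centralized scheme (cMAN) [1] and a decentralized one (dMAN) [2] for a shared link. If each user stores a fraction $\mu$ of the library, both send at most $1/\mu-1$ files, however many users there are.

For networks with relays, most attention has gone to the *combination network* [3], which has one user for each $r$-subset of the relays. Tang and Ramamoorthy [4] and Zewail and Yener [5] run a separate cMAN scheme at each relay. Their load depends only on $r$ and on the number $D$ of users per relay. Wan, Ji, Piantanida and Tuninetti [6] introduced the *Separate Relay Decoding delivery Scheme* (SRDS), whose multicast messages depend on the topology. They applied it to general *symmetric networks*, in which all users have one degree and all relays another. The same authors studied asymmetric coded placement [7], interference elimination [8], and a delivery whose first phase creates side information for the second [9]. Random topologies are treated in [10], [11], and [12] reduces general networks, within a constant factor, to a multicast capacity problem. As far as we know, for fixed $r$ and $D\to\infty$, no published scheme has a load of smaller order than $1/\mu$ on any topology.

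The symmetric networks of [6] raise a question that seems not to have been asked. *Among networks with the same two degrees, how much can the optimal load vary, and which topology should one choose?*

**Contributions and Paper Organization.** Section III presents a scheme for grid networks with load $\mu^{-1/r}-1$, proves order optimality results, and shows that one-shot schemes cannot achieve this exponent on any topology. Section IV treats decentralized placement and general product networks. The longer proofs are in the appendices.

The idea of using some transmissions to cancel interference in others appears in [8], [9]. Products of placements were used for shared links in [13]. The importance of topology is known for multi-access caching [14], where users share caches rather than relays. The telescoping decomposition in Appendices A and C follows Smolyak's sparse grids [15].

## II. System Model and Some Known Results

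We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. For a vector $\mathbf j$, let $|\mathbf j|=\sum_i j_i$ and $\mathbf j(\mathcal A)=\sum_{i\in\mathcal A}j_i$. Symbols belong to a sufficiently large finite field $\mathbb F$ of characteristic two.

### A. System Model

We use the model of [6]. The server holds $N$ independent uniform files of $B$ bits and has an error-free link to each of $H$ relays. The relays have no caches and have error-free links to their users. Each of the $K\le N$ users stores $MB$ bits and later demands one file. Let $\mu=M/N$.

The *max link-load* is the largest number of bits on any link, for the worst demands, divided by $B$. Its optimum as $B\to\infty$ is $R^\star$. Its optimum under uncoded placement is $R^\star_{\rm u}\ge R^\star$.

A network is *$(r,D)$-symmetric* if every user has $r\ge2$ relays and every relay has $D$ users, so that $K/H=D/r$. We consider three kinds.

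- The *combination network* has $D=\binom{H-1}{r-1}$.
- In the *grid network*, the users are the points $\mathbf x\in[D]^r$. A relay of *direction $i$* serves the $D$ users on a line along which only $x_i$ varies.
- In a *coset network*, the users form a finite abelian group with given subgroups $\mathcal G_1,\dots,\mathcal G_r$ of order $D$. For each $i$ there is one relay for each coset of $\mathcal G_i$. The grid is a coset network.

### B. MAN Caching Schemes in Shared-Link Networks

*Centralized systems.* We write cMAN for $D$ users as a linear map. Index the symbols of each file by the set $\Omega$ of orderings of $[D]$. For $t\in[0:D]$, let $\mathcal C_x^t\subseteq\Omega$ consist of the orderings that have $x$ among their first $t$ entries. These sets increase with $t$, and $|\mathcal C^t_x|/|\Omega|=t/D$.

An *array* is an element $g\in\mathbb F^{[D]\times\Omega}$. We think of $g(x,\cdot)$ as the data wanted by user $x$. A linear map $Q$ on arrays is *$t$-local* if, for every $x$, the row $(Qg)(x,\cdot)$ depends only on the entries $g(y,\omega)$ with $y\in[D]$ and $\omega\in\mathcal C^t_x$.

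For each $t$, identify $\omega\in\Omega$ with a pair $(\mathcal T,a)$, where $\mathcal T$ is the set of its first $t$ entries and $a\in[t!\,(D-t)!]$. Define

$$
(E_tg)(x,\mathcal T,a)=
\begin{cases}
\displaystyle\sum_{y\in\mathcal T\cup\{x\}}g\big(y,(\mathcal T\cup\{x\})\setminus\{y\},a\big),&x\notin\mathcal T,\\
0,&x\in\mathcal T.
\end{cases}
$$

The sum is the cMAN multicast message for the set $\mathcal T\cup\{x\}$. We have $E_0=I$, $E_D=0$, and

$$
\frac{\operatorname{rank}E_t}{|\Omega|}\le\frac{\binom D{t+1}}{\binom Dt}=\frac{D-t}{t+1},
\qquad I-E_t\ \text{ is $t$-local}. \tag{1}
$$

The rank bound holds because the sum depends only on $\mathcal T\cup\{x\}$ and $a$. Locality holds because every term that remains in $((I-E_t)g)(x,\mathcal T,a)$ is indexed by a set containing $x$.

*Decentralized systems.* In dMAN [2], each user independently caches a random fraction $\mu$ of each file. With high probability, the multicast messages have total length at most $(1/\mu-1)B+o(B)$. Each user decodes from its cache and a subcollection of these messages of total length $(1-\mu)B+o(B)$.

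### C. Cut-Set Bound

Suppose that some $u$ users are connected to at most $h$ relays altogether. Their caches, together with the signals of these relays for $\lfloor N/u\rfloor$ suitable demand vectors, determine $u\lfloor N/u\rfloor$ files. As in [1], [3], this gives

$$
R^\star\ge\frac uh\Big(1-\frac{M}{\lfloor N/u\rfloor}\Big). \tag{2}
$$

Taking $u=1$, or using $\lfloor N/u\rfloor\ge N/(2u)$, we obtain

$$
R^\star\ge\frac{1-\mu}{r},\qquad\text{and}\qquad R^\star\ge\frac u{2h}\quad\text{if }u\le\frac1{4\mu}. \tag{3}
$$

For example, let $\mu\le1/4$ and $s=\lfloor(4\mu)^{-1/r}\rfloor$, and consider a combination network with $H\ge rs$. Choose $r$ disjoint groups of $s$ relays, and the $s^r$ users with one relay in each group. Then

$$
R^\star\ge\frac{s^{r-1}}{2r}, \tag{4}
$$

which is of order $\mu^{-(1-1/r)}$ for fixed $r$.

## III. Novel Achievable Scheme for Grid Networks

In SRDS, a user removes the interference in each message with its own cache. In the scheme below, the cache is too small for that. The interference created by one relay becomes a demand on the next relay, which serves it by another round of cMAN. Each round shrinks the part of the library on which the interference depends, until that part fits in the cache.

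### A. Example for $r=2$

Let $D=2$ and $\mu=1/4$. Users $11,12,21,22$ demand files $a,b,c,d$, respectively. Each file has four subfiles indexed by the users, and each user caches the subfiles that carry its index. The server sends the following messages.

| Direction | Users of the relay | Messages |
|---|---|---|
| 1 | $11,\ 21$ | $a_{21}+c_{11},\quad a_{22}+c_{12}$ |
| 1 | $12,\ 22$ | $b_{21}+d_{11},\quad b_{22}+d_{12}$ |
| 2 | $11,\ 12$ | $a_{12}+b_{11},\quad c_{12}+d_{11}$ |
| 2 | $21,\ 22$ | $a_{22}+b_{21},\quad c_{22}+d_{21}$ |

User $11$ obtains $a_{21}$ and $a_{12}$ directly. To obtain $a_{22}$ it needs $c_{12}$, which it extracts from $c_{12}+d_{11}$. The same message gives user $12$ the interference term $d_{11}$. So this message is useful to two users, although neither of them wants $c$ or $d$. The remaining decoding steps are symmetric, and the load is $1/2$. This example only shows the mechanism. The gain appears for larger $D$.

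### B. General Scheme

Index the symbols of each file by $\Omega^r$. Arrays now lie in $(\mathbb F^{[D]\times\Omega})^{\otimes r}$, and the *demand array* $g$ has the file demanded by user $\mathbf x$ as its row $g(\mathbf x,\cdot)$. To *deliver* an array means to let each user learn its own row. We use two facts.

**(F1)** If $Q_i$ is $t_i$-local for each $i$, then row $\mathbf x$ of $(Q_1\otimes\dots\otimes Q_r)g$ is a function of the file symbols indexed by $\prod_i\mathcal C^{t_i}_{x_i}$. This holds because each entry of a Kronecker product is a product of entries of its factors.

**(F2)** An array in a tensor product of subspaces $\mathcal V_1\otimes\dots\otimes\mathcal V_r$ can be delivered by the relays of direction $i$ with load $\dim\mathcal V_i/|\Omega|$. Indeed, its restriction to a line of direction $i$ lies in $\mathcal V_i\otimes\mathbb F^{\Omega^{r-1}}$. The server sends the coordinates of this restriction in a fixed basis, and the relay forwards them.

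Fix $t_1,\dots,t_r\in[0:D]$. Let $E^{(i)}$ act as $E_{t_i}$ on the $i$-th tensor factor and as the identity on the others.

*Step 1 [Placement].* User $\mathbf x$ stores the symbols of every file indexed by $\prod_i\mathcal C_{x_i}^{t_i}$. Thus $\mu=\prod_i(t_i/D)$.

*Step 2 [Multicast Message Generation].* Let $g_0=g$. For $i\in[r]$, the server computes

$$
w_i=E^{(i)}g_{i-1},\qquad g_i=g_{i-1}-w_i .
$$

*Step 3 [Delivery and Decoding].* By (1) and (F2), the relays of direction $i$ deliver $w_i$ with load at most $(D-t_i)/(t_i+1)$. By (1) and (F1), each user computes its row of $g_r=\big(\bigotimes_i(I-E_{t_i})\big)g$ from its cache. It then recovers its file from $g=w_1+\dots+w_r+g_r$.

### C. Achievable Max Link-Load and Order Optimality

**Theorem 1.** *On the grid network, for each $t\in[0:D]$, the point*

$$
(\mu,R)=\Big(\big(\tfrac tD\big)^r,\ \frac{D-t}{t+1}\Big)
$$

*is achievable with uncoded placement and $\binom Dt^r$ subfiles per file. Moreover, for all $D$ and all $\mu\in(0,1]$,*

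$$
R_{\rm u}^\star\le\mu^{-1/r}-1 .
$$

*Proof.* For the first claim, take every $t_i=t$. The index $a$ in the definition of $E_t$ can then be dropped.

For the second claim, let $\alpha=\mu^{1/r}$. Use memory sharing, with weights given by the law of independent $\mathrm{Binomial}(D,\alpha)$ variables $t_1,\dots,t_r$. The cache fraction is $\alpha^r=\mu$, and every link carries at most

$$
\sum_{t}\binom D{t+1}\alpha^t(1-\alpha)^{D-t}\le\frac{1-\alpha}{\alpha}. \qquad\blacksquare
$$

By (4), large combination networks need exponent at least $1-1/r$, whatever scheme is used. The grid achieves exponent $1/r$ with the same degrees. The next theorem, proved in Appendix A, also settles the dependence on $r$.

**Theorem 2.** *Let $N\ge K$, $\mu\in(0,1]$, and*

$$
\Phi=\frac{1-\mu}{r}\,\min\{D,\ \mu^{-1/r}\}.
$$

*The grid network has $R^\star_{\rm u}\le33\,\Phi$. Every $(r,D)$-symmetric coset network, including the grid, has $R^\star\ge\Phi/8$.*

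If $r\ge\log_2(1/\mu)$, the load of the grid is therefore at most $66(1-\mu)/r$ for every $D$. By (3), this is within a factor $66$ of the optimum of *every* network with $r$ relays per user, even a network in which no relay is shared.

To compare with separate relay decoding, call a scheme *one-shot* if it has the following form.

- All files are encoded by the same code, possibly the identity, into symbols of equal size. Each user stores the same set of symbol indices for every file.
- Each message through a relay is addressed to a subset of that relay's users. It is the sum of one symbol from the demanded file of each of them, and each summand is cached by the other addressees.
- Each user recovers its file from the cached and delivered symbols of that file.

SRDS is one-shot, with or without bit-borrowing, and so are the schemes of [4], [5], [7]. Appendix B proves the following bound.

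**Theorem 3.** *On any $(r,D)$-symmetric network with $N\ge K$ and $0<\mu<1$, every one-shot scheme has*

$$
R\ge\frac Dr\cdot\frac{(1-\mu)^2}{1-\mu+r(D-1)\mu}.
$$

As $D\to\infty$, this tends to $(1-\mu)^2/(r^2\mu)$. The scheme of [5] achieves $(D-t)/(r(t+1))$ at $\mu=t/D$ on every symmetric network, and this tends to $(1-\mu)/(r\mu)$. In this limit, the topology changes the best one-shot load by a factor of at most $r/(1-\mu)$.

### D. Numerical Evaluations

The table evaluates the closed forms above. The scheme of [5] is used with memory sharing. The last column is (2), with $N\to\infty$, for the combination network with the same $r$ and $D$.

| $r$ | $D$ | $\mu$ | Grid, Theorem 1 | Scheme of [5] | One-shot lower bound | Combination network lower bound |
|---|---|---|---|---|---|---|
| 3 | 36 | 1/216 | **4.29** | 10.97 | 8.02 | 5.70 |
| 3 | 300 | 1/8000 | **17.81** | 98.12 | 89.90 | 67.50 |
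| 4 | 120 | 1/1296 | **4.76** | 28.60 | 21.91 | 22.36 |

The networks in each row have the same ratio $K/H$, but the grid is much larger than one combination network. The comparison is thus between wiring a large population as one grid and splitting it into disjoint combination networks.

## IV. Extensions

### A. Decentralized Grid Networks

Step 1 uses the position of each user. As stressed in [6], a decentralized placement cannot do so. The exponent is nevertheless unchanged, because the last relay can supply the side information that the cache supplied before.

**Theorem 4.** *On the grid network with dMAN placement and $\mu\in(0,1]$, the load $(1-\mu)\mu^{-1/r}$ is achievable.*

*Proof.* Cut the dMAN multicast messages into packets whose symbols are indexed by $\Omega^{r-1}$. Proceed in rounds. In each round, every user requests one packet that it still needs, or a zero packet if there is none. On each slice with $x_r$ fixed, apply Steps 2 and 3 in directions $1,\dots,r-1$.

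Each user needs $(1-\mu)B+o(B)$ bits, so direction $i<r$ has load at most $(1-\mu)(D-t_i)/(t_i+1)$. To finish decoding in all rounds, user $\mathbf x$ needs only the symbols indexed by $\prod_{i<r}\mathcal C^{t_i}_{x_i}$ in every packet. This index set is the same for all users on a line of direction $r$. The relay of that line sends these symbols once, with load at most $(1/\mu-1)\prod_{i<r}(t_i/D)$.

Now split every message according to the binomial weights of Theorem 1, with $\alpha=\mu^{1/r}$. The two loads become at most $(1-\mu)(1/\alpha-1)$ and $(1/\mu-1)\alpha^{r-1}=(1-\mu)/\alpha$. $\blacksquare$

### B. General Product Networks

A *product network* of dimension $n$ has user set $[D_1]\times\dots\times[D_n]$ and is specified by distinct nonempty sets $\mathcal A_1,\dots,\mathcal A_r\subseteq[n]$. For each $\ell$ and each value of the coordinates outside $\mathcal A_\ell$, one relay of *class $\ell$* serves all users with that value. The network need not be symmetric. Define

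$$
\mathcal J=\prod_{i=1}^n\big[0:\lfloor\log_2D_i\rfloor\big],\qquad
\Gamma_m=\max_{\mathbf j\in\mathcal J,\ |\mathbf j|\le m}\ \min_{\ell\in[r]}2^{\mathbf j(\mathcal A_\ell)} .
$$

Let $\nu$ be the *fractional matching number* of the sets $\mathcal A_\ell$. This is the maximum of $\sum_\ell\lambda_\ell$ over $\lambda\ge0$ with $\sum_{\ell:\,i\in\mathcal A_\ell}\lambda_\ell\le1$ for every $i$. Appendix C proves the following.

**Theorem 5.** *Consider a product network with $N\ge K$ and $0<\mu\le1/4$. Let $m_0=\lfloor\log_2\frac1{4\mu}\rfloor$. There is a constant $C_n$, depending only on $n$, such that*

$$
\frac{\Gamma_{m_0}}{2r}\le R^\star\le R^\star_{\rm u}\le C_n\Big(\log_2\frac1\mu\Big)^{2n-1}\Gamma_{m_0}.
$$

*If every $D_i\ge1/\mu$, then $2^{-n-3}\mu^{-1/\nu}\le\Gamma_{m_0}\le\mu^{-1/\nu}$.*

For large product networks of fixed dimension, the optimal load is therefore $\mu^{-1/\nu+o(1)}$ as $\mu\to0$. The number $\nu\in[1,r]$ acts as an effective number of relays per user. The grid has $\nu=r$. The $r$-partite version of the combination network has $\mathcal A_\ell=[r]\setminus\{\ell\}$ and $\nu=r/(r-1)$. Taking all $a$-subsets of $[n]$ gives $\nu=n/a$, so every rational number in $(0,1]$ is the optimal exponent of some family of topologies.

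## V. Conclusions

For fixed $r\ge3$, symmetric networks with the same degrees can have polynomially different optimal loads, a difference that one-shot schemes do not see. The grid has optimal load $\Theta\big(\frac{1-\mu}r\min\{D,\mu^{-1/r}\}\big)$ with universal constants, which we have not tried to optimize. It is an order optimal choice among coset networks, and among all networks when $r\ge\log_2(1/\mu)$. We have not determined whether, for fixed $r$ and $D\to\infty$, a topology outside the coset and product classes can have an exponent below $1/r$.

## Appendix A: Proof of Theorem 2

*Converse.* If $\mu>1/4$, then $\mu^{-1/r}<2$ and the first bound in (3) suffices. Otherwise, let

$$
s=\min\{D,\lfloor(4\mu)^{-1/r}\rfloor\}.
$$

Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$ and $4^{-1/r}\ge1/2$, we have $s\ge\frac14\min\{D,\mu^{-1/r}\}$.

Choose subsets $\mathcal B_i\subseteq\mathcal G_i$ of size $s$, and let $\mathcal S=\mathcal B_1+\dots+\mathcal B_r$. Then $|\mathcal S|\le s^r\le1/(4\mu)$. Every element of $\mathcal S$ lies in a translate of $\mathcal B_i$ contained in $\mathcal S$. Hence every coset of $\mathcal G_i$ that meets $\mathcal S$ contains at least $s$ of its elements. The users in $\mathcal S$ therefore have at most $r|\mathcal S|/s$ relays, and (3) gives $R^\star\ge s/(2r)\ge\Phi/8$.

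*Achievability.* Routing each user's missing bits in equal parts through its $r$ relays gives load $D(1-\mu)/r$. It remains to achieve $33(1-\mu)\mu^{-1/r}/r$.

Theorem 1 gives load at most $\mu^{-1/r}(1-\mu^{1/r})\le\mu^{-1/r}\ln(1/\mu)/r$. By convexity, $\ln(1/\mu)\le33(1-\mu)$ on $[e^{-32},1]$, which settles this range. For $\mu<e^{-32}$ we have $32\le33(1-\mu)$, so it suffices to prove

$$
R_{\rm u}^\star\le\frac{32}{r}\,\mu^{-1/r}. \tag{5}
$$

The plan is to split the demand array into pieces. Each piece is either computed from the caches or shared among the relays by an MDS code.

*Step 1 [Decomposition].* Let $q=8\mu^{-1/r}$. Put $t_{-1}=0$ and $t_k=\min\{D,\lfloor2^kD/q\rfloor\}$ for $k\ge0$. Let $\kappa$ be the first index with $t_\kappa=D$. For $j,k\in[0:\kappa]$, define

$$
P_j=E_{t_{j-1}}-E_{t_j},\qquad \mathcal V_k=\sum_{l=k}^{\kappa}\operatorname{im}E_{t_l}.
$$

These have the following properties.

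1. $\sum_jP_j=E_0-E_D=I$.
2. $P_j=(I-E_{t_j})-(I-E_{t_{j-1}})$ is $t_j$-local, and $t_j/D\le2^j/q$.
3. $\operatorname{im}P_j\subseteq\mathcal V_k$ whenever $0\le k<j$.
4. $\dim\mathcal V_k/|\Omega|\le\sum_{l\ge k}q2^{-l}=2q\,2^{-k}$. This follows from (1), because $t_l+1>2^lD/q$ for $l<\kappa$ and $E_{t_\kappa}=0$.

For $\mathbf j\in[0:\kappa]^r$, let $P_{\mathbf j}=\bigotimes_iP_{j_i}$, so that $\sum_{\mathbf j}P_{\mathbf j}=I$. Let each file have $r$ symbols at every index in $\Omega^r$. The demand array $g$ then has entries in $\mathbb F^r$, and $P_{\mathbf j}$ acts on each of its $r$ components.

*Step 2 [Placement].* User $\mathbf x$ stores the symbols of every file indexed by

$$
\bigcup_{|\mathbf j|<r}\ \prod_i\mathcal C^{t_{j_i}}_{x_i}.
$$

There are at most $\binom{2r-1}r\le4^r$ vectors with $|\mathbf j|<r$. By Property 2, each contributes a fraction at most $2^r/q^r$. The cache fraction is thus at most $(8/q)^r=\mu$. By (F1), each user can compute its row of $\sum_{|\mathbf j|<r}P_{\mathbf j}g$.

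*Step 3 [Delivery].* Choose vectors $\mathbf v_{i,k}\in\mathbb F^r$, for $i\in[r]$ and $0\le k<\kappa$, such that any $r$ of them are linearly independent. Vandermonde vectors will do.

If $|\mathbf j|\ge r$, then the $|\mathbf j|$ vectors $\mathbf v_{i,k}$ with $k<j_i$ span $\mathbb F^r$. Since $P_{\mathbf j}g\in\operatorname{im}P_{\mathbf j}\otimes\mathbb F^r$, the server can write

$$
P_{\mathbf j}g=\sum_{i}\sum_{k<j_i}z_{\mathbf j,i,k}\otimes\mathbf v_{i,k}
$$

with scalar arrays $z_{\mathbf j,i,k}\in\operatorname{im}P_{\mathbf j}$. Let $z_{i,k}$ be the sum of $z_{\mathbf j,i,k}$ over all $\mathbf j$ with $|\mathbf j|\ge r$ and $j_i>k$. By Property 3, $z_{i,k}$ lies in the tensor product that has $\mathcal V_k$ as its $i$-th factor and the full space as every other factor.

The relays of direction $i$ deliver $z_{i,k}$ for every $k$. A row of a scalar array is $1/r$ of a file. By (F2) and Property 4, the load is at most

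$$
\frac1r\sum_{k\ge0}2q\,2^{-k}=\frac{4q}r=\frac{32}r\,\mu^{-1/r}.
$$

Each user then decodes from

$$
g=\sum_{i,k}z_{i,k}\otimes\mathbf v_{i,k}+\sum_{|\mathbf j|<r}P_{\mathbf j}g .
$$

This proves (5). $\blacksquare$

## Appendix B: Proof of Theorem 3

Let each symbol have $B/F$ bits, and let the demands be distinct. By deleting summands, we may assume that no symbol is delivered twice to the same user. Suppose that the relays carry $L$ messages altogether, with $s_1,\dots,s_L$ addressees. Each user caches at most $\mu F$ symbols of its file and needs at least $F$. Hence

$$
S:=\sum_ps_p\ge K(1-\mu)F .
$$

Consider a message and an ordered pair $(k,k')$ of distinct addressees. Record the relay, the pair, and the index of the symbol intended for $k$. This record determines the message, and the index is one of the at most $\mu F$ indices cached by $k'$. Therefore

$$
\sum_ps_p(s_p-1)\le HD(D-1)\mu F=Kr(D-1)\mu F=:T .
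$$

The Cauchy–Schwarz inequality gives $L\ge S^2/(S+T)$, and this expression increases with $S$. Substituting the lower bound on $S$ and using $R\ge L/(HF)$ and $K/H=D/r$ proves the claim. $\blacksquare$

## Appendix C: Proof of Theorem 5

*Converse.* Let $\mathbf j$ attain $\Gamma_{m_0}$. A box with sides $2^{j_i}$ contains $u=2^{|\mathbf j|}\le1/(4\mu)$ users. It meets $\sum_\ell u\,2^{-\mathbf j(\mathcal A_\ell)}\le ru/\Gamma_{m_0}$ relays. Now apply (3).

*Achievability.* Use the construction of Section II-B in each coordinate, with its own $D_i$ and $\Omega_i$. Fact (F1) is unchanged. The argument for (F2) shows that the relays of class $\ell$ can deliver an array in $\bigotimes_i\mathcal V_i$ with load $\prod_{i\in\mathcal A_\ell}\big(\dim\mathcal V_i/|\Omega_i|\big)$.

In coordinate $i$, put $t_{i,j}=\lfloor D_i/2^j\rfloor$ and

$$
P_{i,j}=E_{t_{i,j+1}}-E_{t_{i,j}},\qquad 0\le j\le\lfloor\log_2D_i\rfloor .
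$$

These maps sum to $I$. By (1), $P_{i,j}$ is $t_{i,j}$-local and has rank at most $3\cdot2^j|\Omega_i|$. With $P_{\mathbf j}=\bigotimes_iP_{i,j_i}$, we have $g=\sum_{\mathbf j\in\mathcal J}P_{\mathbf j}g$.

Let $m$ be the least nonnegative integer with $(m+2)^{n-1}2^{-(m+1)}\le\mu$. User $\mathbf x$ stores the symbols of every file indexed by

$$
\bigcup_{\mathbf j\in\mathcal J,\ |\mathbf j|=m+1}\ \prod_i\mathcal C_{x_i}^{t_{i,j_i}} .
$$

The union has at most $(m+2)^{n-1}$ terms, each of relative size at most $2^{-(m+1)}$, so it fits in the cache. Every $\mathbf j\in\mathcal J$ with $|\mathbf j|>m$ dominates, coordinate by coordinate, a vector in $\mathcal J$ of sum $m+1$. The index sets shrink as $\mathbf j$ grows. By (F1), each user can therefore compute its row of $P_{\mathbf j}g$ whenever $|\mathbf j|>m$.

There are at most $(m+1)^n$ remaining pieces. Deliver each $P_{\mathbf j}g$ through a class $\ell$ that minimizes $\mathbf j(\mathcal A_\ell)$, with load at most $3^n\Gamma_m$. Thus

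$$
R^\star_{\rm u}\le3^n(m+1)^n\,\Gamma_m .
$$

It remains to compare $\Gamma_m$ with $\Gamma_{m_0}$. Since $2^{-(m_0+1)}\ge2\mu$, we have $m>m_0$. Minimality of $m$ gives $2^m<(m+1)^{n-1}/\mu$. Hence $m+1\le c_n\log_2(1/\mu)$ for a constant $c_n$. Since $2^{m_0}>1/(8\mu)$, we also get $2^{m-m_0}<8(m+1)^{n-1}$. Lowering one positive coordinate of a maximizer shows that $\Gamma_{k+1}\le2\Gamma_k$ for all $k\ge0$. Therefore

$$
R_{\rm u}^\star\le8\cdot3^n(m+1)^{2n-1}\,\Gamma_{m_0},
$$

which is the claimed upper bound.

*The exponent.* By linear programming duality, $\nu$ is the minimum of $|\mathbf w|$ over real $\mathbf w\ge0$ with $\mathbf w(\mathcal A_\ell)\ge1$ for all $\ell$. Hence

$$
\max_{\mathbf w\ge0,\ |\mathbf w|\le m_0}\ \min_\ell\mathbf w(\mathcal A_\ell)=m_0/\nu .
$$

If every $D_i\ge1/\mu$, rounding a maximizer down gives a vector in $\mathcal J$ and lowers the objective by at most $n$. So $2^{m_0/\nu-n}\le\Gamma_{m_0}\le2^{m_0/\nu}$. The last claim follows from $1/(8\mu)<2^{m_0}\le1/\mu$ and $\nu\ge1$. $\blacksquare$

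## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[3] M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, "On the fundamental limits of caching in combination networks," *IEEE SPAWC*, 2015.

[4] L. Tang and A. Ramamoorthy, "Coded caching for networks with the resolvability property," arXiv:1605.01424.

[5] A. A. Zewail and A. Yener, "Coded caching for combination networks with cache-aided relays," *IEEE ISIT*, 2017.

[6] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology," arXiv:1710.06752.

[7] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "On the benefits of asymmetric coded cache placement in combination networks with end-user caches," arXiv:1802.10474.

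[8] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884.

[9] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: A novel delivery by leveraging the network topology," arXiv:1802.10479.

[10] N. Mital, D. Gündüz, and C. Ling, "Coded caching in a multi-server system with random topology," arXiv:1712.00649.

[11] M. Bayat, K. Wan, and G. Caire, "Routing-based delivery in combination-type networks with random topology," arXiv:1903.06082.

[12] N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, "On the optimality of separation between caching and delivery in general cache networks," arXiv:1701.05881.

[13] J. Wang, M. Cheng, K. Wan, and G. Caire, "Placement delivery array construction via Cartesian product for coded caching," *IEEE Trans. Inf. Theory*, 2023.

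[14] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[15] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Dokl. Akad. Nauk SSSR*, 1963.
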